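\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bM}{\mathbf M}
\newcommand{\hel}{\mathsf d}

\begin{document}
\title{Volatility Probing and the Loss of Sampled Decentralized Feedback in a Linear-Quadratic-Gaussian Mean-field System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies what a cooperative team of $N$ minor agents loses by decentralization in the linear-quadratic-Gaussian (LQG) system of Feng, Huang and Qiu, taken with constant coefficients. The team faces a major agent, and both the control and the state average enter the diffusion terms. Each minor agent observes the common noise and samples its own state with period $h$. The major strategy is given and has bounded fourth moments. Suppose that, in the minor diffusion, the coefficient of the control is onto and that of the state average is invertible. We construct a nonlinear feedback whose total social cost exceeds the centralized optimum by $O(\sqrt{Nh}+Nh)$, uniformly in $N\ge2$ and small $h$. For scalar systems which also satisfy a nondegeneracy condition, this order is exact over all measurable sampled feedbacks, whereas every affine strategy with deterministic gains loses at least a positive constant. If the major strategy satisfies the mean-field consistency condition and $h\le N^{-5/3}$, a truncated version of the feedback gives an $O(N^{-1/3})$-equilibrium in which the social cost is not divided by $N$.
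\end{abstract}

\section{Introduction}
Mean-field social optimization looks for strategies which use local information only and perform almost as well as a central planner. The usual method replaces the state average by its large-population limit. We refer to \cite{HCM} for the LQG theory, \cite{HN} for models with a major agent, and \cite{QHX}, \cite{WZ} for multiplicative noise. Feng, Huang and Qiu \cite{FHQ} introduced a mixed problem, in which a team of minor agents plays a Nash game against a major agent. They bounded the total social loss by $O(\sqrt N)$. The best bound known to us for strategies of this kind is $O(1)$. It was obtained by Huang and Yang \cite[Theorem 5.1]{HY} for a model with controlled diffusion and no major agent. The papers \cite{WZFL} and \cite{GWW} found exact optima within a decentralized class for finite populations. The centralized optimum itself is reached in \cite{AM}, where the state average is broadcast to all agents. Time discretization under centralized or mean-field sharing information was studied in \cite{PY}.

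In the model of \cite{FHQ}, the state average and the control both appear in the diffusion coefficient of each minor agent. That paper treats this feature as a technical difficulty. It is also a source of information, since the size of an agent's own fluctuations depends on the quantity which the agent is missing. We therefore ask: \emph{how close to the centralized optimum can the team come if each member samples its own state with period $h$?} Sampling matters here. A continuously observed path reveals its quadratic variation at no cost, while finitely many samples do not.

Throughout, the coefficients are constant, the agents know the common noise, and the major strategy has bounded fourth moments. The loss is the excess of the total social cost over its centralized minimum. Our results are as follows.

Firstly, under a rank condition on two diffusion coefficients, a loss $O(\sqrt{Nh}+Nh)$ is attainable in every dimension (Theorem \ref{th:upper}). The loss thus tends to zero with $h$ for each fixed $N$. From time to time an agent tries to cancel its own diffusion, using its current estimate of the unobserved term. The noise which remains is proportional to the estimation error, and the agent uses it to correct the estimate.

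Secondly, for nondegenerate scalar systems, every sampled feedback loses at least a constant times $\sqrt{Nh}+Nh$ (Theorem \ref{th:lower}). The rules may be nonlinear and asymmetric, and may be used for signaling. Together with the rank condition, this determines the order of the least loss, which vanishes if and only if $Nh\to0$.

Thirdly, for the same scalar systems, affine feedback with deterministic gains loses at least a constant, even with continuous observation and unlimited memory (Theorem \ref{th:affine}). So does every strategy in the decentralized class of \cite{FHQ}. Hence the order $O(1)$ cannot be improved by strategies of the usual form.

Last, under the rank condition and the consistency condition, a truncated version of our feedback gives an approximate equilibrium with the major agent (Theorem \ref{th:nash}). For $h\le N^{-5/3}$, neither side can gain more than $O(N^{-1/3})$ in total, even if the team deviates to centralized controls.

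Several of the underlying ideas are classical. Probing is the dual effect of control \cite{BT}, and repeated measurement of the current error recalls the scheme of \cite{SK}. Bismut \cite{Bi} showed that noiseless observations can carry information at negligible cost. Nonlinear strategies outperform affine ones in Witsenhausen's example \cite{Wi}, even by an unbounded factor \cite{MS}. The power $h^{1/2}$ is the usual mean-square error in spot volatility estimation \cite{FN}. Our lower bound iterates the coefficient-freezing device of \cite{FP} and combines it with a Hellinger process estimate of the type in \cite[Chapter V]{JS}. See \cite{GL} for statistical comparisons of diffusions with Euler schemes.

The rest of the paper proceeds as follows. Section II formulates the problem, and Section III solves an auxiliary centralized problem. Section IV constructs the decentralized strategy. Section V proves the lower bound. Section VI treats affine strategies, and Section VII returns to the game with the major agent. The Appendix proves a Gaussian approximation lemma.

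\section{Problem formulation}
Fix $T>0$ and $N\ge2$. Let $W_0,\dots,W_N$ be independent scalar Brownian motions with augmented filtration $\F_t$. Let $\F^{W_0}_t$ and $\F_t^i$ be the augmented filtrations of $W_0$ and of $(W_0,W_i)$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $|x|_M^2=x^\top Mx$. The norms of $L^2(\Omega)$ and $L^4(\Omega)$ are $\|\cdot\|$ and $\|\cdot\|_4$. A superscript $(N)$ denotes the average over $i=1,\dots,N$.

As in \cite{FHQ}, the major agent $\mathcal A_0$ and the minor agents $\mathcal A_1,\dots,\mathcal A_N$ have states in $\mathbb R^n$ and controls in $\mathbb R^m$, with
\begin{equation}\label{state}
\left\{\begin{aligned}
&dx_0=(A_0x_0+B_0u_0+F_0x^{(N)})dt+(C_0x_0+D_0u_0+\widetilde F_0x^{(N)})dW_0,\\
&dx_i=(Ax_i+Bu_i+Fx^{(N)})dt+\sigma_i\,dW_i,\qquad \sigma_i:=Cx_i+Du_i+\widetilde Fx^{(N)}+\widetilde Gx_0,
\end{aligned}\right.
\end{equation}
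and deterministic initial values $x_0(0)=\xi_0$, $x_i(0)=\xi$. For $u=(u_1,\dots,u_N)$ the costs are
\begin{align*}
\mathcal J_0(u_0,u)&=\frac12\E\int_0^T\big(|x_0-H_0x^{(N)}|^2_{Q_0}+|u_0|_{R_0}^2\big)dt,\\
\mathcal J_{soc}(u_0,u)&=\frac12\sum_{i=1}^N\E\int_0^T\big(|x_i-Hx_0-\hat Hx^{(N)}|_Q^2+|u_i|_R^2\big)dt .
\end{align*}
Let $\mathcal U_0$ and $\mathcal U_i$ be the sets of square-integrable controls which are progressively measurable for $\F_t^{W_0}$ and $\F^i_t$, respectively. These are the decentralized sets of \cite{FHQ}. Let $\mathcal U_c$ be the set of square-integrable $\F_t$-progressively measurable $u$.

For $0<h\le T$ put $t_k=kh$. We call $[t_k,t_{k+1})$ a \emph{step}, and write $[t]=t_k$ on it. The set $\mathcal S_h$ of \emph{sampled feedbacks} consists of all rules
\[
u_i(t)=f_{i,k}\big(x_i(t_0),\dots,x_i(t_k),\,W_0|_{[0,t_k]}\big),\qquad t\in[t_k,t_{k+1}),
\]
with measurable $f_{i,k}$, for which $u$ is square integrable. The closed-loop system is solved step by step. Thus $\mathcal A_i$ sees samples of its state in place of its noise $W_i$.

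We impose the following assumptions. The first is in force throughout.
\begin{itemize}
\item[(H1)] The coefficients are constant, $Q_0,Q\ge0$ and $R_0,R>0$. The major strategy $u_0\in\mathcal U_0$ is given, does not depend on $N$, and satisfies $\sup_t\|u_0(t)\|_4<\infty$.
\item[(H2)] $D$ has rank $n$, and $\widetilde F$ is invertible.
\end{itemize}
The numerical example in \cite[Section VIII]{FHQ} satisfies (H2). Define the \emph{loss} of $u\in\mathcal U_c$ by
\[
\cL(u)=\mathcal J_{soc}(u_0,u)-\inf_{u'\in\mathcal U_c}\mathcal J_{soc}(u_0,u').
\]

\begin{problem}
Find the order of $\cL_{N,h}:=\inf_{u\in\mathcal S_h}\cL(u)$, uniformly in $N$ and $h$.
\end{problem}

The positive constants $K$ and $c$ may change from line to line. They depend only on the data, namely $T$, the coefficients, the initial values, $u_0$, and the number $\nu$ in (H3) below. They never depend on $N$, $h$ or the minor strategy.

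\section{Auxiliary centralized problem of the minor agents}
Let $X=\binom{x_0}{x^{(N)}}$, $\iota_0=\binom I0$, $\iota_1=\binom0I$, and
\begin{gather*}
\bA=\begin{pmatrix}A_0&F_0\\0&A+F\end{pmatrix},\qquad
\bC_0=\begin{pmatrix}C_0&\widetilde F_0\\0&0\end{pmatrix},\qquad \bB=\iota_1B,\\
\bG=(\widetilde G,\ \widetilde F),\qquad \bC=\bG+C\iota_1^\top,\qquad \bH=(-H,\ I-\hat H).
\end{gather*}
We separate the average from the deviations around it, as in \cite{AM}. This leads to the Riccati system
\begin{equation}\label{ric}
\left\{\begin{aligned}
&\dot P+PA+A^\top P+C^\top SC+Q-\Lambda^\top\cR\Lambda=0,&&P(T)=0,\\
&\dot\Pi+\Pi\bA+\bA^\top\Pi+\bC_0^\top\Pi\bC_0+\bC^\top S\bC+\bH^\top Q\bH-\bar\Lambda^\top\cR\bar\Lambda=0,&&\Pi(T)=0,
\end{aligned}\right.
\end{equation}
where
\begin{gather*}
S=(1-\tfrac1N)P+\tfrac1N\iota_1^\top\Pi\iota_1,\qquad \cR=R+D^\top SD,\\
\Lambda=-\cR^{-1}(B^\top P+D^\top SC),\qquad \bar\Lambda=-\cR^{-1}(\bB^\top\Pi+D^\top S\bC).
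\end{gather*}
Put $\bar\bA=\bA+\bB\bar\Lambda$ and $\Gamma=(\Gamma_0,\Gamma_1)=\bar\Lambda-\Lambda\iota_1^\top$. Let $(\phi,\zeta)$ be the $\F^{W_0}_t$-adapted solution of
\begin{equation}\label{bsde}
d\phi=-\big[\bar\bA^\top\phi+\bC_0^\top(\zeta+\Pi\iota_0D_0u_0)+\Pi\iota_0B_0u_0\big]dt+\zeta\,dW_0,\qquad\phi(T)=0,
\end{equation}
and put $\gamma=-\cR^{-1}\bB^\top\phi$. These definitions make sense for every value of $1/N$ in $[0,\frac12]$.

\begin{proposition}\label{pr:square}
System \eqref{ric} has a solution on $[0,T]$ with $P,\Pi\ge0$. It is bounded and Lipschitz in $(t,1/N)$. For every $u\in\mathcal U_c$,
\begin{equation}\label{square}
\cL(u)=\frac12\sum_{i=1}^N\E\int_0^T|w_i|^2_{\cR}\,dt,\qquad w_i:=u_i-\Lambda x_i-\Gamma X-\gamma .
\end{equation}
\end{proposition}
\begin{IEEEproof}
On an interval ending at $T$ on which $\cR>0$, the first equation reads
\[
\dot P+P(A+B\Lambda)+(A+B\Lambda)^\top P+(C+D\Lambda)^\top S(C+D\Lambda)+Q+\Lambda^\top R\Lambda=0,
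\]
and the second has the analogous form. With $\Lambda,\bar\Lambda$ regarded as given, this is a linear Lyapunov system. Its sources are nonnegative and its couplings preserve nonnegativity. Picard iteration gives $P,\Pi\ge0$, hence $\cR\ge R$. Next, drop the terms $\Lambda^\top\cR\Lambda$ and $\bar\Lambda^\top\cR\bar\Lambda$ in \eqref{ric} and take traces. Gronwall's inequality bounds $P$ and $\Pi$ uniformly in $N$. Global existence and the Lipschitz property follow.

Let $\check x_i=x_i-x^{(N)}$ and $\check u_i=u_i-u^{(N)}$. Apply It\^o's formula to $\frac1N\sum_i|\check x_i|_P^2+|X|_\Pi^2+2\phi^\top X$. The second-order terms produced by $W_1,\dots,W_N$ add up to
\[
\frac1N\sum_i|\sigma_i|_S^2=\frac1N\sum_i|C\check x_i+D\check u_i|_S^2+|\bC X+Du^{(N)}|^2_S .
\]
The running cost splits in the same way. By \eqref{ric} and \eqref{bsde}, $\frac2N\mathcal J_{soc}$ therefore equals
\[
\E\int_0^T\Big(\frac1N\sum_i|\check u_i-\Lambda\check x_i|_\cR^2+|u^{(N)}-\bar\Lambda X-\gamma|_\cR^2\Big)dt
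\]
plus a term which does not depend on $u$. The integrand is $\frac1N\sum_i|w_i|_\cR^2$, and the feedback defined by $w_i\equiv0$ is admissible.
\end{IEEEproof}

We mark the optimal processes by a star, so that $u_i^*=\Lambda x_i^*+\Gamma X^*+\gamma$. Write $X^*=\bar X+Y$, where
\begin{align}
d\bar X&=(\bar\bA\bar X+\bB\gamma+\iota_0B_0u_0)dt+(\bC_0\bar X+\iota_0D_0u_0)dW_0,&\bar X(0)&=X(0),\label{Xbar}\\
dY&=\bar\bA Y\,dt+\bC_0Y\,dW_0+\frac{\iota_1}N\sum_{j=1}^N\sigma_j^*\,dW_j,&Y(0)&=0.\label{Y}
\end{align}
Every agent can compute $\bar X$ and $\gamma$ from $W_0$. The fluctuation $Y$ is the part which the mean-field approximation discards.

\begin{lemma}\label{le:opt}
The processes $x_i^*,u_i^*,X^*,\bar X,\gamma$ are bounded by $K$ in $L^4(\Omega)$. Moreover,
\begin{gather}
\|Y(t)-Y(s)\|_4^2\le K|t-s|/N,\qquad \|x_i^*(t)-x_i^*(s)\|^2+\|\bar X(t)-\bar X(s)\|^2\le K|t-s|,\label{incr}\\
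\int_0^T\big(\|\gamma(t)-\gamma([t])\|^2+\|u_i^*(t)-u_i^*([t])\|^2\big)dt\le Kh,\label{hold}
\end{gather}
and, as $t\downarrow0$,
\begin{equation}\label{eta}
\eta(t)^2:=t+\sup_N\E\sup_{s\le t}\big(|x_i^*(s)-\xi|^2+|X^*(s)-X(0)|^2+|u_i^*(s)-u_i^*(0)|^2\big)\longrightarrow0 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The standard estimate for the linear equation \eqref{bsde} gives $\E\sup_t|\phi|^4+\E\int_0^T|\zeta|^2dt\le K$. The other moment bounds and the second estimate in \eqref{incr} follow from symmetry and the inequalities of Jensen, Burkholder--Davis--Gundy and Gronwall. The last term of \eqref{Y} has quadratic variation $N^{-2}\sum_j|\sigma_j^*|^2dt$, which gives the first estimate in \eqref{incr}. Integrating
\[
\|\gamma(t)-\gamma([t])\|^2\le Kh^2+K\int_{[t]}^t\|\zeta\|^2ds
\]
and using \eqref{incr} gives \eqref{hold}. In \eqref{eta}, only the contribution of $\gamma$ needs comment. By stability of \eqref{bsde}, the map $1/N\mapsto\gamma$ is Lipschitz from $[0,\frac12]$ to $L^2(\Omega;C[0,T])$. Its range is compact, so the convergence is uniform in $N$.
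\end{IEEEproof}

For $u\in\mathcal U_c$ let $\rho_i(t)=\int_0^t\|w_i\|^2ds$ and $\rho=\frac1N\sum_i\rho_i$. By \eqref{square},
\begin{equation}\label{equiv}
cN\rho(T)\le\cL(u)\le KN\rho(T).
\end{equation}

\begin{lemma}\label{le:comp}
For $u\in\mathcal U_c$ we have $|u_i-u_i^*|+|\sigma_i-\sigma_i^*|\le K(|w_i|+|x_i-x_i^*|+|X-X^*|)$ and
\[
\E\sup_{[0,t]}|X-X^*|^2\le K\rho(t),\qquad\E\sup_{[0,t]}|x_i-x_i^*|^2\le K\big(\rho_i(t)+\rho(t)\big).
\]
\end{lemma}
\begin{IEEEproof}
The first claim follows from the definition of $w_i$. Let $f_j(t)=\E\sup_{[0,t]}|x_j-x_j^*|^2$ for $0\le j\le N$. Then
\[
f_0(t)\le K\int_0^t(f_0+f^{(N)})ds,\qquad f_i(t)\le K\rho_i(t)+K\int_0^t(f_i+f_0+f^{(N)})ds .
\]
Apply Gronwall's inequality first to $f_0+f^{(N)}$ and then to $f_i$.
\end{IEEEproof}

\section{Decentralized strategy}
\subsection{Construction}
Assume (H2), and let $D^+$ be a right inverse of $D$. Each agent will estimate the process $e:=\bG Y$. We say that $\mathcal A_i$ \emph{probes with guess} $\theta$ on the step $[t_k,t_{k+1})$ if it uses
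\begin{equation}\label{probe}
u_i=-D^+\big(Cx_i(t_k)+\bG\bar X(t_k)+\theta\big).
\end{equation}
On such a step its diffusion coefficient is close to $e-\theta$. Precisely,
\begin{equation}\label{null}
\sigma_i(t)=e(t)-\theta+C\big(x_i(t)-x_i(t_k)\big)+\bG\big(\bar X(t)-\bar X(t_k)\big)+\bG(X-X^*)(t).
\end{equation}
The increments of $x_i$ reveal $e-\theta$ only up to sign, so we probe twice. Fix a truncation level $L\in[1,\infty]$ and set
\[
q=512,\qquad\delta=2qh\big\lceil\sqrt{N/h}\,\big\rceil,\qquad\tau_l=l\delta,\qquad\tau_l'=\tau_l+2qh,\qquad r=L/\sqrt N .
\]
Let $\pi$ be the projection onto the ball $\{|y|\le r\}$ of $\mathbb R^n$. Agent $\mathcal A_i$ starts from $\theta_0=0$. On $[\tau_l,\tau_{l+1})$ it acts as follows, stopping at time $T$. The index $i$ of its private variables is suppressed.
\begin{itemize}
\item For $q$ steps it probes with guess $\theta_l$. Let $\bM$ be the $n\times q$ matrix whose columns are the increments of $x_i$ on these steps, divided by $\sqrt{qh}$. Let $v=\bM z$, where $z$ is a measurably chosen unit vector maximizing $|\bM z|$.
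\item For $q$ more steps it probes with guess $\theta_l+v$, and forms $\bM'$ in the same way. At time $\tau_l'$ it sets
\[
\hat d=v-|\bM'|\,v/|v|\quad(\hat d=0\text{ if }v=0),\qquad\theta_{l+1}=\pi(\theta_l+\hat d).
\]
\item On the remaining steps it uses
\begin{equation}\label{regular}
u_i(t)=\big(\Lambda x_i+\Gamma(\bar X+\hat Y_i)+\gamma\big)([t]).
\end{equation}
\end{itemize}
To define $\hat Y_i$, let $\hat e=0$ on $[0,\tau_0')$ and $\hat e=\theta_{l+1}$ on $[\tau_l',\tau_{l+1}')$. Then $\hat Y_i=\binom{y_0}{y_1}$, where
\begin{equation}\label{observer}
dy_0=(A_0y_0+F_0y_1)dt+(C_0y_0+\widetilde F_0y_1)dW_0,\quad y_0(0)=0,\qquad y_1=\widetilde F^{-1}(\hat e-\widetilde Gy_0).
\end{equation}
Call this strategy $\widetilde u$. It is square integrable by induction over the steps, so $\widetilde u\in\mathcal S_h$.

\subsection{Estimation of the loss}
\begin{lemma}\label{le:sign}
Suppose $\bM=dg^\top+\Xi$ and $\bM'=(d-v)g'^\top+\Xi'$, with $d\in\mathbb R^n$ and $g,g'\in\mathbb R^q$. Then
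\[
|\hat d-d|\le2|d|\,\big||g|-1\big|+|d-v|\,\big||g'|-1\big|+6|\Xi|+|\Xi'|.
\]
\end{lemma}
\begin{IEEEproof}
Put $a=\min_\pm|d\pm v|$ and $b=\big||\bM'|-|d-v|\big|$. Clearly $b\le|d-v|\,\big||g'|-1\big|+|\Xi'|$.

We have $v=(g^\top z)d+\Xi z$, and $|v|\ge|d||g|-|\Xi|$ by the choice of $z$. Hence $|d|(|g|-|g^\top z|)\le2|\Xi|$. One of $\pm v$ is therefore within $3|\Xi|$ of $|g|d$, and $a\le|d|\,\big||g|-1\big|+3|\Xi|$.

It remains to show $|\hat d-d|\le2a+b$. This is clear if $v=0$. If $a=|d-v|$, then $|\hat d-d|\le a+|\bM'|\le2a+b$. If $a=|d+v|$, then $|\hat d+v|=\big|2|v|-|\bM'|\big|\le a+b$, and the claim follows again.
\end{IEEEproof}

\begin{theorem}\label{th:upper}
Under (H1)--(H2), there are $h_0,K>0$ such that for all $N\ge2$, $h\le h_0$ and $L\in[1,\infty]$,
\[
\cL(\widetilde u)\le K\big(\sqrt{Nh}+Nh+L^{-2}\big).
\]
In particular, $\cL_{N,h}\le K(\sqrt{Nh}+Nh)$.
\end{theorem}
\begin{IEEEproof}
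Let $\epsilon=\sqrt{h/N}+h+1/(NL^2)$. By \eqref{equiv} it suffices to prove $\rho(T)\le K\epsilon$. By symmetry, $\rho_i=\rho$. Note that $\epsilon\le K$ and $\delta/N\le K\epsilon$. The total probing time is at most
\begin{equation}\label{ptime}
2qh(1+T/\delta)\le K\big(h+\sqrt{h/N}\big).
\end{equation}

\emph{Step 1: one update.} Consider a step in $[\tau_l,\tau_l')$ with guess $\theta$. By Lemmas \ref{le:opt} and \ref{le:comp}, the control, drift and diffusion coefficient of $x_i$ at time $t$ have second moments at most $K(1+\|\theta\|^2+\rho(t))$. Therefore \eqref{null} and \eqref{incr} give
\begin{equation}\label{onestep}
\frac1h\Big\|x_i(t_{k+1})-x_i(t_k)-\big(e(\tau_l)-\theta\big)\big(W_i(t_{k+1})-W_i(t_k)\big)\Big\|^2\le K\big(h+h\|\theta\|^2+\rho(t_{k+1})\big).
\end{equation}
Let $d_l=e(\tau_l)-\theta_l$. Let $g$ and $g'$ collect the increments of $W_i$ on the two groups of $q$ steps, divided by $\sqrt{qh}$. Define $\Xi,\Xi'$ by the equations of Lemma \ref{le:sign} with $d=d_l$. The vector $g$ is independent of $d_l$, and $g'$ is independent of $(d_l,v)$. Also $\E|g|^2=1$ and
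\[
\big\||g|-1\big\|\le\big\||g|^2-1\big\|=\sqrt{2/q}=\tfrac1{16},
\]
and the same holds for $g'$. We have $\|\theta_l\|\le\|d_l\|+K$ and $\|v\|\le\|d_l\|+\|\Xi\|$. Applying \eqref{onestep} to the first group and then to the second, we obtain
\begin{equation}\label{pbound}
\|u_i(t)\|^2\le K\big(1+\|d_l\|^2+\rho(t)\big),\qquad t\in[\tau_l,\tau_l')\cap[0,T],
\end{equation}
and, if $\tau'_l\le T$,
\[
\|\Xi\|^2+\|\Xi'\|^2\le K\big(h+h\|d_l\|^2+\rho(\tau_l')\big).
\]
For $h_0$ small enough, Lemma \ref{le:sign} now yields
\[
\|\hat d-d_l\|\le\tfrac14\|d_l\|+7\|\Xi\|+\|\Xi'\|\le\tfrac12\|d_l\|+K\sqrt{h+\rho(\tau_l')}.
\]

\emph{Step 2: the estimation error.} For all vectors $y,y'$ we have $|\pi(y)-y'|\le|y-y'|+|y'|^2/r$. By \eqref{incr}, $\E|e|^4/r^2\le K/(NL^2)$, and $\|e(t)-e(\tau_l)\|^2\le K\epsilon$ when $|t-\tau_l|\le2\delta$. Hence
\[
\|\theta_{l+1}-e(t)\|\le\tfrac12\|d_l\|+K\sqrt{\epsilon+\rho(\tau_l')},\qquad t\in[\tau_l',\tau_{l+1}']\cap[0,T].
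\]
Take $t=\tau_{l+1}$ and iterate from $d_0=0$. Since $\rho$ is nondecreasing, $\|d_l\|^2\le K(\epsilon+\rho(\tau_l))$. It follows that $\|\hat e(t)-e(t)\|^2\le K(\epsilon+\rho(t))$ for all $t$. By \eqref{Y}, the two components of $Y$ solve \eqref{observer} with $e$ in place of $\hat e$. Thus
\begin{equation}\label{Yhat}
\|\hat Y_i(t)-Y(t)\|^2\le K\big(\epsilon+\rho(t)\big).
\end{equation}

\emph{Step 3: the loss.} On probing steps, \eqref{pbound} gives $\|w_i(t)\|^2\le K(1+\rho(t))$. On the other steps, by \eqref{regular},
\[
w_i(t)=u_i^*([t])-u_i^*(t)+\big(\Lambda(x_i-x_i^*)+\Gamma(\hat Y_i-Y)\big)([t])-\big(\Lambda(x_i-x_i^*)+\Gamma(X-X^*)\big)(t).
\]
Combining \eqref{hold}, \eqref{ptime}, \eqref{Yhat} and Lemma \ref{le:comp}, we get $\rho(t)\le K\epsilon+K\int_0^t\rho\,ds$. Gronwall's inequality completes the proof.
\end{IEEEproof}

\section{Lower bound of the optimal loss}
Let $\sigma_*=\sigma_i^*(0)$, which is deterministic and does not depend on $i$. We introduce a nondegeneracy assumption, with a fixed $\nu>0$.
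\begin{itemize}
\item[(H3)] $n=m=1$, and $|\Lambda(0)|$, $|\Gamma_1(0)|$ and $|\sigma_*|$ are all at least $\nu$.
\end{itemize}

\begin{remark}
Assumption (H3) says that, at time $0$, the optimal control reacts to the agent's own state and to the average, and that noise is present. The three numbers converge as $N\to\infty$. So (H3) holds for all large $N$, with a common $\nu$, whenever their limits are nonzero.

For an explicit family, take $n=m=1$, $C=\hat H=0$ and $BDQ\widetilde F(\widetilde F\xi+\widetilde G\xi_0)\ne0$. Let $T\downarrow0$, keeping the bound on $u_0$ fixed. Uniformly in $N$, \eqref{ric} and \eqref{bsde} give
\[
\Lambda(0)=-\frac{BQ}RT+O(T^2),\qquad\Gamma_1(0)=-\frac{D\widetilde FQ}RT+O(T^2),\qquad\sigma_*=\widetilde F\xi+\widetilde G\xi_0+O(T).
\]
Thus for each small $T$, (H2) and (H3) hold for all $N\ge2$ with a common $\nu$.
\end{remark}

Let $\hel$ be the Hellinger distance, $\hel^2(\mathsf p,\mathsf q)=1-\int\sqrt{d\mathsf p\,d\mathsf q}$. Its square is jointly convex, weakly lower semicontinuous, and bounded by the total variation distance. For $s,s'>0$, the explicit formula for Gaussian laws gives
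\begin{equation}\label{gauss}
\hel^2\big(\mathcal N(a,s^2),\mathcal N(a',s'^2)\big)\le\frac{(a-a')^2+(s-s')^2}{s^2+s'^2}.
\end{equation}
The following lemma is proved in the Appendix.

\begin{lemma}\label{le:hel}
Let $W$ be a $\G_t$-Brownian motion. Let $b,\sigma$ be real, square-integrable, progressively measurable processes on $[0,h)$ with $\sigma\ge\nu/2$, $\|b(t)\|\le\beta$ and $\|\sigma(t)-\sigma(s)\|\le\beta|t-s|^{1/2}$. Then $U=\int_0^h(b\,dt+\sigma\,dW)$ satisfies
\[
\E\,\hel^2\big(\mathrm{Law}(U\mid\G_0),\,\mathcal N(0,h\sigma(0)^2)\big)\le K\beta^2h ,
\]
where $K$ depends only on $\nu$.
\end{lemma}

In this section and the next we work on a short interval $[0,T_0]$, and write $\eta=\eta(T_0)$. By \eqref{eta}, $T_0\le\eta^2$ and $\|\sigma_j^*(t)-\sigma_*\|\le K\eta$ on this interval. We take $T_0$ so small that $\eta\le1$ and $|\Lambda|,|\Gamma_1|\ge\nu/2$ on $[0,T_0]$. It will be decreased finitely many times, depending only on the data. For a given agent $i$ and time $\tau$, put
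\begin{equation}\label{V}
V(t)=\frac1{\sqrt{N-1}}\sum_{1\le j\le N,\ j\ne i}\big(W_j(t)-W_j(\tau)\big),\qquad\varsigma=\sigma_*\frac{\sqrt{N-1}}N .
\end{equation}
Then $V$ is a standard Brownian motion started at time $\tau$, and $|\varsigma|\ge\nu/\sqrt{2N}$. Below, $O(a)$ denotes a random variable of $L^2$ norm at most $Ka$.

\begin{theorem}\label{th:lower}
Under (H1), there are $h_1,c>0$ such that
\[
\cL_{N,h}\ge c\big(\sqrt{Nh}+Nh\big)
\]
for all $h\le h_1$ and all $N\ge2$ for which (H3) holds. If (H2) also holds, then $\cL_{N,h}$ has exact order $\sqrt{Nh}+Nh$ for these $N$ and $h\le\min(h_0,h_1)$.
\end{theorem}
\begin{IEEEproof}
Let $h_1=T_0$, $u\in\mathcal S_h$ and $\varrho=\rho(T)$. We must show $\varrho\ge c(h+\sqrt{h/N})$. Choose $i$ with $\rho_i(T)\le\varrho$. By Lemma \ref{le:comp},
\begin{equation}\label{track}
\int_0^T\|u_i-u_i^*\|^2dt\le K\varrho .
\end{equation}
We may assume $\sigma_*>0$. Otherwise we change the signs of $C,D,\widetilde F,\widetilde G$ and $W_1,\dots,W_N$.

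\emph{Step 1: the cost of holding the control.} Let $t\le T_0$, let $j\ne i$ be a minor agent, and let $U$ be the increment of $W_i-W_j$ from $[t]$ to $t$. Then $U$ is orthogonal to $u_i(t)$ and $\gamma(t)$. It is also orthogonal to $X^*(t)$, which is unchanged when $W_i$ and $W_j$ are interchanged. Therefore
\[
\E\big[(u_i^*-u_i)(t)\,U\big]=\Lambda(t)\,\E[x_i^*(t)U]=\Lambda(t)(t-[t])\big(\sigma_*+O(\eta)\big).
\]
For small $T_0$ this gives $\|u_i(t)-u_i^*(t)\|^2\ge c(t-[t])$. By \eqref{track}, $\varrho\ge cT_0h$.

\emph{Step 2: reduction to short windows.} Let $\lambda\in(0,T_0]$ be a small constant, fixed below. If $Nh>\lambda^4$, then $h>\lambda^2\sqrt{h/N}$ and Step 1 suffices. We may thus assume
\[
Nh\le\lambda^4,\qquad\varrho\le\lambda^2\sqrt{h/N}.
\]
In this proof let $\delta=h\lfloor\lambda\sqrt{N/h}\rfloor$. Since $\lambda\sqrt{N/h}\ge1$,
\begin{equation}\label{scales}
\tfrac\lambda2\sqrt{Nh}\le\delta\le\lambda\sqrt{Nh}\le\lambda^3,\qquad h+\varrho\le4\lambda\,\delta/N .
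\end{equation}
Fix a window $I=[\tau,\tau+\delta)\subset[0,T_0]$, where $\tau$ is a multiple of $\delta$. Let $a_I=\int_I\|u_i-u_i^*\|^2dt$. We claim that, for small $T_0$ and $\lambda$,
\begin{equation}\label{claim}
a_I\ge\min(\lambda,c\lambda^2)\,h .
\end{equation}
There are at least $T_0/(2\delta)$ windows. Hence \eqref{track}--\eqref{claim} give $\varrho\ge c\sqrt{h/N}$ once $T_0$ and $\lambda$ are fixed, which proves the theorem. To prove \eqref{claim} we assume $a_I\le\lambda h$. In Steps 3--5 the constants do not depend on $T_0$ or $\lambda$, and $k$ runs over the steps in $I$.

\emph{Step 3: the samples are nearly Gaussian.} Let $\Omega_k$ be the event that $\sigma_i\ge\nu/2$ on $[\tau,t_k)$, and let $\Omega_I$ be the event that this holds on $I$. Since $u_i$ is constant on each step,
\[
\sup_I|u_i-u_i^*(0)|\le\Big(\frac1h\int_I|u_i-u_i^*|^2dt\Big)^{1/2}+\sup_{[0,T_0]}|u_i^*-u_i^*(0)|.
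\]
With Lemma \ref{le:comp} and \eqref{eta}, this gives $\E\sup_I|\sigma_i-\sigma_*|^2\le K(a_I/h+\varrho+\eta^2)$. Thus
\begin{equation}\label{dip}
\PP(\Omega_I^c)\le K(\lambda+\eta^2).
\end{equation}
In words, the agent is unlikely to cancel its diffusion even once in $I$.

Let $\G_t$ be generated by $\F_t$ and the whole paths of $W_j$, $0\le j\le N$, $j\ne i$. Then $W_i$ is a $\G_t$-Brownian motion. Let $\Delta_k=x_i(t_{k+1})-x_i(t_k)$, and define
\[
\mathsf p_k=\mathrm{Law}(\Delta_k\mid\G_{t_k}),\qquad\mathsf q_k=\mathcal N\big(0,h(s_k\vee\tfrac\nu2)^2\big),\qquad s_k=Cx_i(t_k)+Du_i(t_k)+\bG\big(\bar X(t_k)+Y(\tau)\big).
\]
We pass from $\mathsf p_k$ to $\mathsf q_k$ in three moves.

First, replace $\sigma_i$ by $\sigma_i\vee\frac\nu2$ in the stochastic integral in $\Delta_k$, leaving the drift unchanged. The increment does not change on $\Omega_{k+1}$. So on $\Omega_k$ its conditional law moves by at most $\PP(\Omega_{k+1}^c\mid\G_{t_k})$ in $\hel^2$.

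Second, apply Lemma \ref{le:hel} to the modified increment. On the step, $\sigma_i(t)-\sigma_i(s)=C(x_i(t)-x_i(s))+\bG(X(t)-X(s))$. By \eqref{state} and Lemma \ref{le:comp}, we may take
\[
\beta_k^2=K\Big(1+\|u_i(t_k)\|^2+\frac1N\sum_{j=1}^N\|u_j(t_k)\|^2\Big),\qquad\text{and then}\quad\sum_kh\beta_k^2\le K(\delta+\varrho).
\]

Third, use \eqref{gauss} and the bound
\[
\|\sigma_i(t_k)-s_k\|^2=\big\|\bG(X-X^*)(t_k)+\bG\big(Y(t_k)-Y(\tau)\big)\big\|^2\le K(\varrho+\delta/N).
\]
The events $\Omega_k\setminus\Omega_{k+1}$ are disjoint subsets of $\Omega_I^c$. By the triangle inequality, \eqref{scales} and \eqref{dip},
\begin{equation}\label{hsum}
\mathfrak h:=\sum_k\E\big[1_{\Omega_k}\hel^2(\mathsf p_k,\mathsf q_k)\big]\le3\PP(\Omega_I^c)+K(\delta+\varrho)+K\frac\delta h\Big(\varrho+\frac\delta N\Big)\le K(\lambda+\eta^2).
\end{equation}

\emph{Step 4: the samples do not reveal $V$.} Let $\mathbb Q$ be the law under which the $\G_\tau$-measurable variables keep their distribution and the $\Delta_k$ are drawn successively from $\mathsf q_k$. Here $s_k$ is computed from the earlier increments through the rule $f_{i,k}$. Let
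\[
\mathcal H=\F_\tau\vee\F_T^{W_0}\vee\sigma(\Delta_k:\ t_k\in I).
\]
The kernels $\mathsf q_k$ depend on $\G_\tau$ only through $\F_\tau\vee\F_T^{W_0}$. Hence under $\mathbb Q$ the process $V$ is a Brownian motion independent of $\mathcal H$.

Let $\alpha_k\ge0$ be the square root of the density, with respect to $\mathsf p_k$, of the absolutely continuous part of $\mathsf q_k$, evaluated at $\Delta_k$. Then
\[
\E[1-\alpha_k\mid\G_{t_k}]=\hel^2(\mathsf p_k,\mathsf q_k),\qquad\E[(1-\alpha_k)^2\mid\G_{t_k}]\le2\hel^2(\mathsf p_k,\mathsf q_k).
\]
Let $\mathcal E$ be an event determined by $\G_\tau$ and the $\Delta_k$. Conditioning backward in $k$ gives $\E[1_{\mathcal E}\prod_k\alpha_k^2]\le\mathbb Q(\mathcal E)$.

Consider the running product of the factors $1+1_{\Omega_k}(\alpha_k-1)$, stopped when it first leaves $[\frac12,\frac32]$. In its Doob decomposition, the predictable part has $L^1$ norm at most $\frac32\mathfrak h$ and the martingale part has $L^2$ norm at most $\frac32\sqrt{2\mathfrak h}$. So the product leaves $[\frac12,\frac32]$ with probability at most $3(\mathfrak h+\sqrt{2\mathfrak h})$. If it does not leave and $\Omega_I$ occurs, then $\prod_k\alpha_k^2\ge\frac14$. For small $T_0$ and $\lambda$, \eqref{dip} and \eqref{hsum} therefore give
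\[
\PP(\mathcal E)\le\PP(\Omega_I^c)+3(\mathfrak h+\sqrt{2\mathfrak h})+4\mathbb Q(\mathcal E)\le\tfrac14+4\mathbb Q(\mathcal E).
\]
Let $\psi$ be $\mathcal H$-measurable, and take $\mathcal E=\{|V(t)-\psi|<\frac1{16}\sqrt{t-\tau}\}$. By independence, $\mathbb Q(\mathcal E)\le\frac1{16}$, so $\PP(\mathcal E)\le\frac12$. Consequently
\begin{equation}\label{blind}
\|V(t)-\psi\|\ge\sqrt\delta/32\qquad\text{for $t$ in the second half of }I.
\end{equation}

\emph{Step 5: the optimal control depends on $V$.} On $[0,T_0]$ we have $\|Y\|\le K\eta/\sqrt N$. Thus \eqref{Y} gives, for $t\in I$,
\[
Y(t)=Y(\tau)+\iota_1\Big(\varsigma V(t)+\frac{x_i^*(t)-x_i^*(\tau)}N\Big)+O\big(\eta\sqrt{\delta/N}\big).
\]
Moreover, $x_i^*(t)=x_i([t])+O(\sqrt{h+\varrho})$. The variables $u_i(t)$, $x_i([t])$, $x_i^*(\tau)$, $Y(\tau)$, $\bar X(t)$ and $\gamma(t)$ are $\mathcal H$-measurable. By \eqref{scales} there is an $\mathcal H$-measurable $\psi$ such that
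\[
u_i^*(t)-u_i(t)=\Gamma_1(t)\varsigma\big(V(t)-\psi\big)+O\big((\sqrt\lambda+\eta)\sqrt{\delta/N}\big).
\]
For small $T_0$ and $\lambda$, \eqref{blind} gives $\|u_i-u_i^*\|^2\ge c\delta/N$ on the second half of $I$. Hence $a_I\ge c\delta^2/N\ge c\lambda^2h$, which proves \eqref{claim}.
\end{IEEEproof}

\begin{remark}
Step 1 applies to any controller which holds its control constant on each step, including a centralized one. By \eqref{hold}, the centralized control $u_i^*([t])$ loses $O(Nh)$. The term $Nh$ is therefore due to sampling alone, and the term $\sqrt{Nh}$ is due to decentralization. We do not claim that the upper bound is sharp for $n\ge2$, or that it holds without (H2).
\end{remark}

\section{Special case: affine strategies}
We now compare Theorem \ref{th:upper} with the strategies used in earlier work. For $n=m=1$, let $\mathcal S_{\rm aff}$ consist of all rules
\[
u_i(t)=a_i(t)+\int_{[0,t]}x_i(s)\,\mu_i(t,ds),\qquad a_i\in\mathcal U_i .
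\]
Here $\mu_i$ is a deterministic measurable kernel of signed measures whose total variation is bounded in $t$. The bound may depend on the strategy. Taking $\mu_i=0$ gives the whole decentralized class of \cite{FHQ}. Multiples of the point mass at $t$ give the usual mean-field feedback laws. The class also contains affine sampled feedbacks and linear filters with bounded deterministic coefficients.

\begin{theorem}\label{th:affine}
Under (H1) and $\widetilde F\ne0$, there is $c>0$ such that $\cL(u)\ge c$ for all $N\ge2$ for which (H3) holds and all $u\in\mathcal S_{\rm aff}$.
\end{theorem}
\begin{IEEEproof}
By \eqref{equiv} we may assume $\rho(T)\le T_0^2/N$. The constants below do not depend on $T_0$, once it is small. Let $\tau$ maximize $\rho(t)-T_0t$ on $[0,T]$. Then $\tau\le T_0/2$, and $\rho(t)-\rho(\tau)\le T_0(t-\tau)$ for $t\ge\tau$. Let $t\in[\tau,T_0]$ and write $s=t-\tau$. By Lemma \ref{le:comp},
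\begin{equation}\label{volavg}
\frac1N\sum_{j=1}^N\int_\tau^t\|\sigma_j-\sigma_*\|^2dt'\le K\eta^2s .
\end{equation}
Fix any minor agent $i$, and write $U^\circ=U-\E[U\mid\F_\tau\vee\F_T^i]$. Then $X^\circ(\tau)=0$ and
\[
dX^\circ=\big(\bar\bA X^\circ+\bB w^{(N)\circ}\big)dt+\bC_0X^\circ dW_0+\frac{\iota_1}N\Big(\sigma_i^\circ dW_i+\sum_{j\ne 0,i}\sigma_j\,dW_j\Big).
\]
We have $\|\sigma_i^\circ\|\le\|\sigma_i-\sigma_*\|$ and $\|\int_\tau^tw^{(N)\circ}dt'\|^2\le s\rho(T)\le\eta^2s/N$. With $V$ as in \eqref{V}, it follows from \eqref{volavg} and Gronwall's inequality that
\begin{equation}\label{Xcirc}
\|X^\circ(t)\|^2\le Ks/N,\qquad X^\circ(t)=\iota_1\varsigma V(t)+O\big(\eta\sqrt{s/N}\big).
\end{equation}
Next, $x_i^\circ=0$ on $[0,\tau]$, and for later times
\[
dx_i^\circ=(Ax_i^\circ+Bu_i^\circ)dt+dy,\qquad u_i^\circ(t)=\int x_i^\circ\,d\mu_i(t,\cdot),\qquad dy:=Fx^{(N)\circ}dt+\sigma_i^\circ dW_i .
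\]
This is a linear Volterra equation with deterministic coefficients, driven by $y$. By variation of constants, $x_i^\circ(t)$ and $u_i^\circ(t)$ are integrals of bounded deterministic kernels against $dy$. Hence both $\sigma_i^\circ(t)$ and $w_i^\circ(t)$ have the form
\[
Z(t)=\int_\tau^tg(t,\cdot)\,dy+\ell X^\circ(t),
\]
with $\ell=(\ell_0,\ell_1)$ equal to $\bG$ and $-\Gamma(t)$, respectively. In both cases $|\ell_1|\ge c$. Let $g_*$ bound the two kernels, choose $\varepsilon>0$ with $g_*^2\varepsilon\le\eta^2/N$, and define the continuous function
\[
\Theta(t)=\int_\tau^t\frac{F^2\|x^{(N)\circ}\|^2}{\|\sigma_i^\circ\|^2+\varepsilon}\,dt' .
\]
Let $a=\|\int_\tau^tg\sigma_i^\circ dW_i\|$. The Cauchy--Schwarz inequality gives
\[
\Big\|\int_\tau^tgFx^{(N)\circ}dt'\Big\|\le\sqrt{\Theta(t)}\,\big(a+\eta\sqrt{s/N}\big).
\]
The stochastic integral defining $a$ is orthogonal to $V(t)$. If $\Theta(t)\le\frac12$ and $T_0$ is small, \eqref{Xcirc} therefore yields
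\begin{equation}\label{Zlow}
\|Z(t)\|\ge\big(a^2+\ell_1^2\varsigma^2s\big)^{1/2}-\frac a{\sqrt2}-K\eta\sqrt{s/N}\ge|\ell_1\varsigma|\sqrt{s/2}-K\eta\sqrt{s/N}\ge c\sqrt{s/N}.
\end{equation}
Take $Z=\sigma_i^\circ$. By \eqref{Xcirc} and \eqref{Zlow}, $\Theta'\le K$ as long as $\Theta\le\frac12$. So $\Theta\le\frac12$ on all of $[\tau,T_0]$ if $KT_0<\frac12$. Now take $Z=w_i^\circ$. Since $\|w_i\|\ge\|w_i^\circ\|$, we obtain $\rho_i(T)\ge cT_0^2/N$. This holds for every $i$, and \eqref{equiv} finishes the proof.
\end{IEEEproof}

Under (H1)--(H3), the ratio of the least affine loss to $\cL_{N,h}$ is thus at least $c/\sqrt{Nh}$ when $Nh$ is small.

\section{Asymptotic $\varepsilon$-optimality}
So far the major strategy has been fixed. Under $\widetilde u$ the minor agents react to their volatility, and the major agent can move this volatility through $\widetilde Gx_0$. The truncation level $L$ limits what it can gain in this way.

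Let $\hat x=\iota_1^\top\bar X$, with $\bar X$ computed from $u_0$ at $1/N=0$. For $u_0'\in\mathcal U_0$, let $z_0$ solve the first equation of \eqref{state} with control $u_0'$ and with $\hat x$ in place of $x^{(N)}$. Put
\[
J_0(u_0')=\frac12\E\int_0^T\big(|z_0-H_0\hat x|_{Q_0}^2+|u_0'|_{R_0}^2\big)dt .
\]
\begin{itemize}
\item[(H4)] $u_0$ minimizes $J_0$ over $\mathcal U_0$.
\end{itemize}

\begin{remark}
Assumption (H4) is the fixed-point property behind the consistency condition of \cite[Section V]{FHQ}. It amounts to a linear forward-backward system with deterministic coefficients. Suppose this system is decoupled by a Riccati equation, as in \cite[Section VIII]{FHQ}, which is always possible for small $T$. Then $u_0$ is a bounded linear function of the solution of a linear SDE, and the moment bound in (H1) holds.
\end{remark}

In the next theorem $\widetilde u$ denotes the feedback rules of Section IV, built from $u_0$. When the major agent deviates, the minor agents keep these rules and apply them to the samples which they actually observe.

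\begin{theorem}\label{th:nash}
Under (H1), (H2) and (H4), for $N\ge2$, $h\le h_0$ and $1\le L\le\sqrt N$,
\[
\left\{\begin{aligned}
\mathcal J_0(u_0,\widetilde u)&\le\inf_{u_0'\in\mathcal U_0}\mathcal J_0(u_0',\widetilde u)+K\big(L/\sqrt N+\sqrt h\big),\\
\mathcal J_{soc}(u_0,\widetilde u)&\le\inf_{u\in\mathcal U_c}\mathcal J_{soc}(u_0,u)+K\big(\sqrt{Nh}+Nh+L^{-2}\big).
\end{aligned}\right.
\]
For $L=N^{1/6}$ and $h\le\min(h_0,N^{-5/3})$, both errors are at most $KN^{-1/3}$.
\end{theorem}
\begin{IEEEproof}
The second inequality is Theorem \ref{th:upper}. For the first, let the major agent use $u_0'\in\mathcal U_0$. Put
\[
\beta=1+\Big(\E\int_0^T|u_0'|^2dt\Big)^{1/2},\qquad\kappa=r+\sqrt h,\qquad\text{where }N^{-1/2}\le r=L/\sqrt N\le1 .
\]
By truncation, $|\theta_l|\le r$. So \eqref{observer} gives $\|\hat Y_i\|\le Kr$.

Let $f(t)=\sup_{s\le t}(\|x_i(s)\|+\|X(s)\|)$, which by symmetry does not depend on $i$. We have $\|u_i(t)\|\le K(1+f(t))$ on the non-probing steps and on the first group of each probing phase. At the end of that group, $\|v\|\le\|\bM\|\le K(1+f)$. The same bound on $u_i$ therefore holds on the second group. Gronwall's inequality gives $f(T)+\sup_t\|u_i(t)\|\le K\beta$.

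By \eqref{state} and \eqref{Xbar}, the process $y=x^{(N)}-\iota_1^\top\bar X$ satisfies $y(0)=0$ and
\[
dy=\big[(A+F)y+B\big(u^{(N)}-\bar\Lambda\bar X-\gamma\big)\big]dt+\frac1N\sum_{j=1}^N\sigma_j\,dW_j .
\]
On non-probing steps, $u^{(N)}(t)=(\Lambda y+\bar\Lambda\bar X+\gamma+\Gamma\hat Y^{(N)})([t])$. By \eqref{ptime}, the probing steps have total length at most $K\sqrt h$. The martingale term has norm at most $K\beta/\sqrt N$. Using \eqref{incr}, \eqref{hold} and Gronwall's inequality, we get $\sup_t\|y(t)\|\le K\beta\kappa$.

The coefficients of \eqref{Xbar} are Lipschitz in $1/N$, so $\|\iota_1^\top\bar X-\hat x\|\le K/N$. It follows that $\|x^{(N)}-\hat x\|+\|x_0-z_0\|\le K\beta\kappa$, and therefore
\[
|\mathcal J_0(u_0',\widetilde u)-J_0(u_0')|\le K\beta^2\kappa .
\]
In particular, $\mathcal J_0(u_0,\widetilde u)\le K$. Since $R_0>0$, any deviation which lowers the major cost has $\beta\le K$. For such a deviation, (H4) gives
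\[
\mathcal J_0(u_0,\widetilde u)\le J_0(u_0)+K\kappa\le J_0(u_0')+K\kappa\le\mathcal J_0(u_0',\widetilde u)+K\kappa .
\]
\end{IEEEproof}

In \cite[Definition 1]{FHQ}, the social error is divided by $N$ and the team deviates within the decentralized class. Theorem \ref{th:nash} needs neither restriction. Under (H3), Theorem \ref{th:affine} shows that no strategy in $\mathcal S_{\rm aff}$ makes this undivided error tend to zero.

\section{Appendix}
\textbf{Proof of Lemma \ref{le:hel}:}
We freeze the coefficients at times which approach $h$ geometrically. Let $s_j=h(1-2^{-j})$ and $l_j=s_{j+1}-s_j=h-s_{j+1}$. Define
\[
U_j=\int_0^{s_j}(b\,dt+\sigma\,dW)+\sigma(s_j)\big(W(h)-W(s_j)\big),\qquad\mathsf m_j=\mathrm{Law}(U_j\mid\G_0).
\]
Then $\mathsf m_0=\mathcal N(0,h\sigma(0)^2)$. Given $\G_{s_{j+1}}$, both $U_j$ and $U_{j+1}$ are Gaussian. Their standard deviations are $\sigma(s_j)\sqrt{l_j}$ and $\sigma(s_{j+1})\sqrt{l_j}$, which differ by at most $\beta l_j$ in $L^2$. Their means differ by
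\[
\int_{s_j}^{s_{j+1}}\big(b\,dt+(\sigma-\sigma(s_j))\,dW\big),
\]
whose $L^2$ norm is at most $2\beta l_j$. By \eqref{gauss} and the joint convexity of $\hel^2$,
\[
\E\,\hel^2(\mathsf m_j,\mathsf m_{j+1})\le\frac{5\beta^2l_j^2}{\nu^2l_j/2}=\frac{5\beta^2h}{\nu^2}\,2^{-j}.
\]
Similarly, $\|U-U_j\|\le2\beta h2^{-j}$, so $U_j\to U$ almost surely. Hence, almost surely, $\mathsf m_j$ converges weakly to $\mathrm{Law}(U\mid\G_0)$. Lower semicontinuity and the triangle inequality give
\[
\hel\big(\mathrm{Law}(U\mid\G_0),\mathsf m_0\big)\le\sum_{j\ge0}\hel(\mathsf m_j,\mathsf m_{j+1}).
\]
Taking $L^2$ norms and summing the geometric series proves the lemma.\hfill$\blacksquare$

\begin{thebibliography}{00}
\bibitem{AM} J. Arabneydi and A. Mahajan, ``Team-optimal solution of finite number of mean-field coupled LQG subsystems,'' Proc. 54th IEEE Conference on Decision and Control, 2015.
\bibitem{BT} Y. Bar-Shalom and E. Tse, ``Dual effect, certainty equivalence, and separation in stochastic control,'' IEEE Trans. Automat. Contr., vol. 19, no. 5, pp. 494--500, 1974.
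\bibitem{Bi} J.-M. Bismut, ``An example of interaction between information and control: The transparency of a game,'' IEEE Trans. Automat. Contr., vol. 18, no. 5, pp. 518--522, 1973.
\bibitem{FHQ} X. Feng, J. Huang, and Z. Qiu, ``Mixed social optima and Nash equilibrium in linear-quadratic-Gaussian mean-field system,'' arXiv:1911.01886.
\bibitem{FN} D. P. Foster and D. B. Nelson, ``Continuous record asymptotics for rolling sample variance estimators,'' Econometrica, vol. 64, no. 1, pp. 139--174, 1996.
\bibitem{FP} N. Fournier and J. Printems, ``Absolute continuity for some one-dimensional processes,'' Bernoulli, vol. 16, no. 2, pp. 343--360, 2010.
\bibitem{GL} V. Genon-Catalot and C. Lar\'edo, ``Asymptotic equivalence of nonparametric diffusion and Euler scheme experiments,'' arXiv:1406.5863.
\bibitem{GWW} L. Guo, B.-C. Wang, and G. Wang, ``Decentralized strategies for finite population LQG social control: A reinforcement learning approach,'' arXiv:2608.30244.
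\bibitem{HCM} M. Huang, P. E. Caines, and R. P. Malham\'e, ``Social optima in mean field LQG control: Centralized and decentralized strategies,'' IEEE Trans. Automat. Contr., vol. 57, no. 7, pp. 1736--1751, 2012.
\bibitem{HN} M. Huang and S. L. Nguyen, ``Linear-quadratic mean field social optimization with a major player,'' arXiv:1904.03346.
\bibitem{HY} M. Huang and X. Yang, ``Linear quadratic mean field social optimization: Asymptotic solvability and decentralized control,'' arXiv:2012.15468.
\bibitem{JS} J. Jacod and A. N. Shiryaev, Limit Theorems for Stochastic Processes, 2nd ed. Springer, 2003.
\bibitem{MS} S. Mitter and A. Sahai, ``Information and control: Witsenhausen revisited,'' in Learning, Control and Hybrid Systems. Springer, 1999.
\bibitem{PY} S. Pradhan and S. Y\"uksel, ``Near optimality of discrete-time approximations for controlled McKean-Vlasov and large interacting particle diffusions,'' arXiv:2510.21208.
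\bibitem{QHX} Z. Qiu, J. Huang, and T. Xie, ``Linear quadratic Gaussian mean-field controls of social optima,'' arXiv:2005.06792.
\bibitem{SK} J. P. M. Schalkwijk and T. Kailath, ``A coding scheme for additive noise channels with feedback, I: No bandwidth constraint,'' IEEE Trans. Inform. Theory, vol. 12, no. 2, pp. 172--182, 1966.
\bibitem{WZ} B.-C. Wang and H. Zhang, ``Indefinite linear quadratic mean field social control problems with multiplicative noise,'' arXiv:2009.09864.
\bibitem{WZFL} B.-C. Wang, H. Zhang, M. Fu, and Y. Liang, ``Decentralized strategies for finite population linear-quadratic-Gaussian games and teams,'' arXiv:2206.05754.
\bibitem{Wi} H. S. Witsenhausen, ``A counterexample in stochastic optimum control,'' SIAM J. Control, vol. 6, no. 1, pp. 131--147, 1968.
\end{thebibliography}
\end{document}
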